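# Good Embeddings Memorize: A Sharp Threshold for What Node Embeddings Reveal About a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Node embeddings are meant to summarize a graph, yet they can sometimes be inverted to recover it. We ask whether this is a feature of particular methods or an unavoidable cost of embedding well. We study stochastic block models of average degree $d$, and arbitrary embeddings that spread over at least $k$ directions, where $d$ and $k/d$ exceed every power of $\log n$. Quality is measured by the spectral objective $q$, scaled so that a random embedding scores $0$ and the optimum is $2$.

We prove a phase transition at half the optimum. Every embedding with $q>1$ contains a constant fraction of the entropy of the graph, and this fraction is at least $1-O(2-q)$. In contrast, when $k/d$ is subpolynomial in $n/d$, a Bloom filter reaches $q=1$ with a vanishing fraction. The dimension requirement is optimal up to logarithmic factors. As an application, on random graphs with $d\ge n^{0.7}$, an approximate low-rank NetMF embedding with any fixed window determines almost all of the graph's entropy.

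## 1 Introduction

A node embedding replaces a graph by one vector per node, in the hope of keeping its useful structure and discarding its accidents. Chanpuriya, Musco, Sotiropoulos and Tsourakakis (2021) tested this hope by inverting NetMF, a variant of DeepWalk. In their experiments communities survive at small dimension, while individual edges return as the dimension grows. They asked whether these findings can be made rigorous, and whether they extend to other methods.

Analyzing methods one at a time leaves open that a better method could fit the graph equally well and forget its edges. We therefore treat all methods at once, including randomized, noisy and computationally unbounded ones.

**Problem definition.** The question behind this paper is the following.

> How much of a graph must an embedding encode in order to reach a given quality?

Let $A$ be the adjacency matrix of a random graph on $n$ nodes with expected degree $d$. An *embedding* is a random matrix $X$, jointly distributed with $A$, with rows $x_1,\dots,x_n$. It is *$k$-isotropic* if
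$$|x_i|\le1\ \text{ for all } i,\qquad \|X\|_{\rm op}^2\le n/k .$$
The second condition prevents collapse onto a few directions. It relaxes the constraint $X^\top X=(n/k)I$ of Laplacian eigenmaps. The *alignment* and *leakage* of $X$ are
$$q(X)=\frac1{n\sqrt d}\,\mathbb E\sum_{i,j}A_{ij}\,x_i\cdot x_j,\qquad \delta(X)=\frac{I(A;X)}{\operatorname{Ent}(A)},$$
where $I$ is mutual information and $\operatorname{Ent}$ is Shannon entropy. For unit vectors, maximizing $q$ is the same as minimizing the eigenmap loss $\sum_{\{i,j\}\in E}|x_i-x_j|^2$.

**Problem 1 (Embedding Leakage).** *How small can $\delta(X)$ be for a $k$-isotropic embedding with alignment $q$?*

Leakage measures invertibility. If $\delta(X)\ge1-\eta$, then $X$ determines a list of at most $e^{\sqrt\eta\operatorname{Ent}(A)}$ graphs that contains the true one with probability at least $1-\sqrt\eta$. Post-processing cannot increase leakage, so a lower bound applies to every representation from which an aligned isotropic embedding can be computed.

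**Our contributions.** For stochastic block models we prove the following.

- **A threshold at half the optimum.** The optimal alignment is $2$. Alignment above $1$ forces leakage bounded away from zero (Theorem 1). Alignment $1$ is possible with vanishing leakage (Theorem 2).
- **Near-optimal embeddings encode almost everything.** Alignment $q$ forces leakage at least $1-75(2-q)$. The linear dependence on $2-q$ is optimal.
- **The critical dimension is the degree.** These bounds hold once $k/d$ exceeds every power of $\log n$. For $k=o(d\log(n/d))$, optimal alignment is possible with vanishing leakage.
- **NetMF.** On sufficiently dense random graphs, the result applies to NetMF with its logarithm, truncation and finite window, and it is stable under perturbation (Theorem 3).

The block structure of the model is treated as known. All the information counted here is therefore about which edges happened to be drawn.

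## 2 Related work

**Graph recovery from embeddings.** Chanpuriya et al. (2021) prove that the PMI matrix determines the graph at full rank, in the limit of infinite window, when $A$ is nonsingular. Wu et al. (2024) analyze a similarity attack on representations produced by linear graph neural networks. Nguyen-Cong, Hy and Dinh (2026) prove local recovery from spectral patches under a separation condition, and give a heuristic argument for global leakage. Chuang and Chaintreau (2025) determine which block model parameters a subsampling-based embedding retains. Each of these works concerns a specified method. We know of no earlier leakage bound that depends only on the quality of the embedding.

**Memorization and approximate eigenvectors.** Brown et al. (2021) construct prediction tasks on which every accurate learner must memorize its training data. Our result has a similar message for a standard unsupervised objective. Backhausz and Szegedy (2019) use entropy to constrain all approximate eigenvectors of random regular graphs.

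**Techniques.** We use the light and heavy pairs of Friedman, Kahn and Szemerédi (1989), random hyperplane labels (Charikar, 2002), and energy increments as in the regularity lemma (Tao, 2006). We also use correlation reduction by conditioning (Montanari, 2008; Raghavendra and Tan, 2012) and the conditional copy device of Zhang and Yeung (1998). The resolvent computation resembles the one for spiked Wigner matrices (Féral and Péché, 2007), whose threshold is also $1$. There the spike is independent of the noise. Here the embedding may depend on the graph arbitrarily.

**NetMF.** For a graph $G$ with degree matrix $D$ and volume $v_G$, Qiu et al. (2018) form, entrywise,
$$M_T=\log\max\Big(1,\ \frac{v_G}{T}\sum_{r=1}^T(D^{-1}A)^rD^{-1}\Big).$$
If $V\Theta V^\top$ retains the $k$ eigenvalues of $M_T$ of largest magnitude, the embedding is $\mathcal E(G)=V|\Theta|^{1/2}$.

## 3 Proposed framework

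### 3.1 Model and Results

The nodes are divided into a fixed number of blocks, each of size at least $cn$. Edges are independent, and there are no loops. For $i\ne j$, the probability $P_{ij}=\mathbb EA_{ij}$ depends only on the blocks of $i$ and $j$. We assume $P_{ij}\le Cd/n$ and $\sum_jP_{ij}=(1+o(1))d$. This includes $G(n,d/n)$.

A sequence is *superpolylogarithmic* if it eventually exceeds every fixed power of $\log n$. Unless stated otherwise, we assume
$$d\text{ and }k/d\text{ are superpolylogarithmic, and }k\le n. \tag{1}$$
Then $\operatorname{Ent}(A)=(1+o(1))\frac{nd}2\log\frac nd$, so $nd=o(\operatorname{Ent}A)$.

**Theorem 1 (Leakage of Aligned Embeddings).** *Let $X=X_n$ be $k$-isotropic embeddings with $q(X)\to q$. Then:*

1. *$q\le2$.*
2. *If $q>1$, then $\liminf\delta(X)\ge c(q)>0$, where $c(q)$ depends only on $q$ and the model.*
3. *$\liminf\delta(X)\ge1-75(2-q)$.*

**Theorem 2 (Tightness).**

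1. *Suppose $\log(k/d)=o(\log(n/d))$. For each $q\in[1,2]$ there are $k$-isotropic embeddings with $q(X)\to q$ and $\delta(X)\le q-1+o(1)$.*
2. *In place of (1), suppose $d$ is superpolylogarithmic and $d\le k=o(d\log(n/d))$. Then there are $k$-isotropic embeddings with $q(X)\to2$ and $\delta(X)\to0$.*

**Theorem 3 (NetMF).** *Let $G\sim G(n,d/n)$ with $d\ge n^{0.7}$. Let $k=o(n)$ and let $T$ be fixed. If a random matrix $\hat{\mathcal E}$ satisfies $\|\hat{\mathcal E}-\mathcal E(G)\|_F\le\eta\|\mathcal E(G)\|_F$, then*
$$\operatorname{Ent}(A\mid\hat{\mathcal E})\le(C\eta+o(1))\operatorname{Ent}(A)$$
*for an absolute constant $C$.*

Theorem 1 also constrains privacy. If $X$ is $\varepsilon$-differentially private with respect to edges, then independence of the edges gives
$$I(A;X)\le\sum_eI(A_e;X\mid A_{-e})\le\varepsilon\sum_eP_e .$$
Hence any alignment $q>1$ requires $\varepsilon=\Omega(\log(n/d))$.

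### 3.2 Preliminaries

Write $\ell=\log n$ and $H=(A-P)/\sqrt d$. For random matrices with $n$ rows, put
$$\langle U,V\rangle=\tfrac1n\mathbb E\operatorname{tr}(U^\top V),\qquad\|U\|^2=\langle U,U\rangle .$$
Up to its diagonal, $P$ has bounded rank and norm $O(d)$. So for isotropic $X$,
$$q(X)=\langle X,HX\rangle+O(\sqrt d/k).$$

Probability $1-n^{-\omega(1)}$ is called *overwhelming*. We enlarge the probability space freely.

Choose a superpolylogarithmic $\Lambda\le\min(\sqrt d,k/d)$ with $\log\Lambda=o(\log(n/d))$. Decreasing $k$, we assume $k=d\Lambda$.

We use a standard norm bound (Latała, van Handel and Youssef, 2018). Suppose a symmetric matrix has independent centered entries bounded by $d^{-1/2}$, and the variances in each row sum to at most $\sigma^2+o(1)$. Then its norm is at most $2\sigma+o(1)$ with overwhelming probability.

**Lemma 4 (Typical Graphs).** *There is an event $\mathcal T$ of overwhelming probability, invariant under block-preserving permutations, on which the following hold.*

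*(a) All degrees $d_i$ are $(1+o(1))d$, and $\|H\|_{\rm op}\le2+o(1)$.*

*(b) Whenever $|u_i|,|y_j|\le1$ and $\|Y\|_{\rm op}^2\le n/d$, we have $\sum_{i,j}A_{ij}(u_i\cdot y_j)^2=O(n\ell^2)$.*

*(c) Whenever $|y_j|\le2$ and $\|Y\|_{\rm op}^2\le36n/k$, all but $o(n)$ nodes are regular. Here $i$ is regular if $\|\sum_{j\in N(i)}y_jy_j^\top\|_{\rm op}\le\ell^3$, and at most $d/\ell$ ordered pairs $j\ne l$ in $N(i)$ have $|y_j\cdot y_l|>\tau:=\ell^{-3}$.*

The proof is in Appendix A.1.

Let $\rho$ be the semicircle law on $[-2,2]$. For continuous $f$, Wigner's moment calculation and polynomial approximation give
$$\max_i\ \mathbb E\,\mathbf 1_{\mathcal T}\Big|f(H)_{ii}-\int f\,d\rho\Big|^2\to0. \tag{2}$$
The off-diagonal entries of $\mathbb E[\mathbf 1_{\mathcal T}f(H)]$ depend only on the blocks, and their block sums are $O(n)$. So these entries are $O(1/n)$.

Now let $\Omega$ be deterministic, with bounded rows and $\|\Omega\|_{\rm op}^2=O(n/k)$. Then $\|\Omega\Omega^\top\|_F=O(n/\sqrt k)$, and therefore, uniformly in $\Omega$,
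$$\langle\Omega,\mathbf 1_{\mathcal T}f(H)\Omega\rangle=\|\Omega\|^2\int f\,d\rho+o(1). \tag{3}$$

For fixed $z\in(2,3)$, write
$$\Gamma=(z-H)^{-1}\ \text{ on }\mathcal T,\qquad m=\int\frac{d\rho(x)}{z-x},\qquad w=\frac1m=z-m .$$
Then $m<1<w$, and both tend to $1$ as $z\downarrow2$.

### 3.3 Splitting an Embedding

We first reduce to the case
$$X\in\mathbb R^{n\times k},\qquad|x_i|\le1,\qquad\|X\|_{\rm op}^2\le9n/k,\qquad X=0\text{ outside }\mathcal T .$$
Multiply $X$ on the right by an independent matrix with $k$ columns and $N(0,1/k)$ entries. This preserves expected inner products. By the Chevet–Gordon inequality, the expected operator norm of the product is at most $\|X\|_{\rm op}+\|X\|_F/\sqrt k\le2\sqrt{n/k}$.

By Gaussian concentration, the required bounds hold with overwhelming probability after rescaling by $1-o(1)$. Set $X=0$ if they fail or if $\mathcal T$ fails. The alignment changes by $o(1)$, and the information increases by $O(1)$.

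Next we separate the part of $X$ that has a short description. Among discrete random variables that determine $\mathbf 1_{\mathcal T}$, over all joint laws with $(A,X)$, choose $W_0$ maximizing
$$\|\mathbb E[X\mid W_0]\|^2-\frac{\sqrt\Lambda}{nd}\operatorname{Ent}(W_0)$$
to within $1/n$. Comparison with $\mathbf 1_{\mathcal T}$ shows that $\operatorname{Ent}(W_0)\le2nd/\sqrt\Lambda$. Put
$$X^0=\mathbb E[X\mid W_0],\qquad Y=X-X^0,\qquad a=\|X^0\|^2,\qquad b=\|Y\|^2 .$$
Both parts vanish outside $\mathcal T$. Also $\langle X^0,Y\rangle=0$ and $a+b\le1$, and $Y$ satisfies the hypotheses of Lemma 4(c).

The part $Y$ is incompressible. Suppose $V$ is a function of a discrete variable $W_1$ with entropy at most $nd\Lambda^{-3/4}$. Comparing $W_0$ with $(W_0,W_1)$ gives $\|\mathbb E[Y\mid W_0,W_1]\|^2\le\Lambda^{-1/4}+1/n$. Hence
$$|\langle Y,V\rangle|\le2\Lambda^{-1/8}\|V\|. \tag{4}$$

Two lemmas describe the two parts. The first says that $X^0$ behaves as though it were independent of the graph.

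**Lemma 5 (Compressible Part).** *Let $V\in\mathbb R^{n\times k}$ be random and zero outside $\mathcal T$, with $|v_i|\le\ell$ and $\|V\|_{\rm op}^2\le\ell^2n/k$. Then*
$$\langle V,(z-H)V\rangle\ge2w\langle V,X^0\rangle-wa-o(1).$$

The second says that an observer cannot predict sums of $Y$ over neighborhoods without nearly locating the edges. Call a random variable a *message* if it determines $(X,W_0)$. We write $\circ$ for the entrywise product.

**Lemma 6 (Incompressible Part).** *Let $W$ be a message, and let $s\in[-1,1]^{n\times n}$ be a function of $W$. There is a message $W^*$ determining $W$ with the following properties. Call $(i,j)$ hidden if $\mathbb E[A_{ij}\mid W^*]\le\Lambda^{-4}$. Then*
$$\sigma:=\frac1{nd}\,\mathbb E\sum_{(i,j)\text{ hidden}}A_{ij}\ \ge\ 1-\frac{I(A;W)}{\operatorname{Ent}(A)}-o(1), \tag{5}$$
$$\big\|(s\circ H)Y-\mathbb E[(s\circ H)Y\mid W^*]\big\|^2\ \ge\ \frac1{nd}\,\mathbb E\sum_{(i,j)\text{ hidden}}A_{ij}s_{ij}^2|y_j|^2-o(1). \tag{6}$$

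These lemmas are proved in Appendices A.2 and A.3.

## 4 Leakage bounds

### 4.1 Near-Optimal Embeddings

We prove parts 1 and 3 of Theorem 1. Put $\gamma=2-q$. Apply Lemma 5 with $V=X$, and then let $z\downarrow2$. This gives $2(a+b)-q\ge a-o(1)$, that is,
$$a+2(1-\|X\|^2)\le\gamma+o(1). \tag{7}$$
In particular $q\le2$.

On $\mathcal T$, the spectrum of $2-H$ lies in $[-o(1),4+o(1)]$. Therefore
$$\|(2-H)X\|^2\le4\gamma+o(1),\qquad\|(2-H)X^0\|^2\le16\gamma+o(1).$$
The triangle inequality gives $\|HY-2Y\|^2\le36\gamma+o(1)$.

Apply Lemma 6 with $W=(X,W_0)$ and $s_{ij}=1$. Since $2Y$ is a function of $W^*$, the left side of (6) is at most $36\gamma+o(1)$. Now sum the inequality
$$1\le(1-|x_j|^2)+2|x^0_j|^2+2|y_j|^2$$
over hidden edges $(i,j)$. The degrees are $(1+o(1))d$, so (6) and (7) give
$$\sigma\le\gamma/2+2\gamma+72\gamma+o(1)\le75\gamma+o(1).$$
Finally, $I(A;W)\le I(A;X)+\operatorname{Ent}(W_0)$, so (5) proves part 3. ∎

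### 4.2 The Threshold at One Half

We prove part 2. It suffices to show that $\delta(X)\to0$ implies $q\le1$. Indeed, if no $c(q)>0$ existed, a diagonal subsequence would have alignment tending to $q>1$ and leakage tending to zero. So assume $\delta(X)\to0$.

**The best cheap prediction of $HY$.** Let $\iota=I(A;X,W_0)+nd$, which is $o(\operatorname{Ent}A)$. For $\beta\ge\iota$, define
$$e(\beta)=\sup\big\{\|\mathbb E[HY\mid W]\|^2:\ W\text{ a message},\ I(A;W)\le\beta\big\}.$$
This function is nondecreasing and takes values in $[0,9]$.

Let $r=\lfloor\frac12\log_3(\operatorname{Ent}(A)/\iota)\rfloor$, so $r\to\infty$. Some $\beta=3^j\iota$ with $j<r$ satisfies $e(3\beta)-e(\beta)\le9/r$, and this $\beta$ is $o(\operatorname{Ent}A)$. Choose $W$ attaining $e(\beta)$ to within $1/r$, and set
$$Z=\mathbb E[HY\mid W],\qquad B=wY-Z .$$
Every message $W'$ that determines $W$ and has $I(A;W')\le3\beta$ satisfies
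$$\|\mathbb E[HY\mid W']-Z\|^2\le10/r=o(1). \tag{8}$$
By Jensen's inequality, $\|B\|_F=O(\sqrt n)$ and $\|B\|_{\rm op}=O(\sqrt{n/k})$ almost surely.

For a set $S$ of nodes, let $\Gamma_S$ be the inverse of the restriction of $z-H$ to $S^c$, extended by zeros.

**Lemma 7.** *Let $S$ be a function of $(A,W)$ with $|S|=O(n/\ell^2)$. For $V\in\{B,X^0\}$,*
$$\langle B,\Gamma_SV\rangle=\langle Y,V\rangle+o(1).$$

*Proof.* Fix a small $\varepsilon>0$. Independently of everything so far, mark each unordered pair with probability $\varepsilon$. Let $\chi$ be the indicator matrix of the marks, and let $A^1$ and $A^2$ be the restrictions of $A$ to marked and unmarked pairs. Put
$$\Delta=\chi\circ H,\qquad\Delta^\circ=\Delta-\varepsilon H,\qquad F=\Delta Y-\varepsilon Z=\Delta^\circ Y+\varepsilon(HY-Z).$$
With overwhelming probability, $\|\Delta\|_{\rm op}\le3\sqrt\varepsilon$ and $\|H-\Delta\|_{\rm op}\le(2+z)/2$. Let $U$ be $\Gamma_SV$ computed with $H-\Delta$ in place of $H$, and set $U=0$ if the second bound fails. We evaluate $\langle F,U\rangle$ in two ways.

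*First evaluation.* Write $\bar W=(W,S)$. Then $F$ is a function of $(\bar W,\chi,A^1)$, and $U$ is a function of $(\bar W,\chi,A^2)$.

Draw $\tilde A^2$ from the conditional law of $A^2$ given $(\bar W,\chi,A^1)$, conditionally independently of $A^2$. Replacing $A^2$ by $\tilde A^2$ in $U$ leaves $\langle F,U\rangle$ unchanged, and makes $U$ a function of $W'=(\bar W,\chi,\tilde A^2)$.

Given $\chi$, the variables $A^1$ and $A^2$ are independent. Hence
$$I(A^1;A^2\mid\bar W,\chi)\le I(A^1;\bar W\mid A^2,\chi)\le I(A;\bar W).$$
It follows that
$$I(A;W')=I(A;\bar W)+I(A^1;A^2\mid\bar W,\chi)\le2(\beta+n)\le3\beta .$$
By (8), $\|\mathbb E[HY-Z\mid W']\|=o(1)$.

Next apply Lemma 6 to $W'$ with $s_{ij}=\chi_{ij}-\varepsilon$. By (5), only $o(nd)$ edges are not hidden, in expectation. Since $\chi$ is independent of $(A,Y)$, the right side of (6) is $\varepsilon(1-\varepsilon)b-o(1)$. For the same reason, $\|\Delta^\circ Y\|^2=\varepsilon(1-\varepsilon)b+o(1)$.

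Thus the conditional variance of $\Delta^\circ Y$ accounts for its whole second moment, and $\|\mathbb E[\Delta^\circ Y\mid W']\|=o(1)$. We conclude that $\|\mathbb E[F\mid W']\|=o(1)$, and so
$$\langle F,U\rangle=o(1). \tag{9}$$

*Second evaluation.* The resolvent identity gives $U=(\Gamma_S-\Gamma_S\Delta\Gamma_S)V$, up to an error of norm $O(\varepsilon)$. Constants here may depend on $z$. Since $\Delta^\circ$ has mean zero given $(A,\bar W)$,
$$\langle F,U\rangle=\varepsilon\langle HY-Z,\Gamma_SV\rangle-\langle Y,\Delta^\circ\Gamma_S\Delta^\circ\,\Gamma_SV\rangle+O(\varepsilon^{3/2})+o(1).$$
Averaging over the marks gives $\mathbb E_\chi[\Delta^\circ\Gamma_S\Delta^\circ]=\varepsilon(1-\varepsilon)(K+K')$. Here $K$ is diagonal, and
$$K_{ii}=\sum_jH_{ij}^2(\Gamma_S)_{jj},\qquad K'_{ij}=H_{ij}^2(\Gamma_S)_{ij}.$$

By Cauchy–Schwarz, the symmetric matrix $K'$ has absolute row sums $O(d^{-1/2})$. So $\|K'\|_{\rm op}=o(1)$.

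The matrix $\Gamma-\Gamma_S$ is positive semidefinite, with bounded norm and rank at most $|S|$. Its trace is therefore $o(n)$. On $\mathcal T$, every row of $H$ has squared norm $1+o(1)$. Together with (2), these facts show that the mean square of $K_{ii}-m$ tends to zero. As $Y$ has bounded rows, $\|(K-m)Y\|=o(1)$.

Compare with (9), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We obtain
$$\langle HY-Z-mY,\Gamma_SV\rangle=o(1).$$
Now $HY-Z-mY=B-(z-H)Y$. The matrix $(z-H)\Gamma_SV$ has bounded norm and agrees with $V$ outside $S$. The rows of $Y$ in $S$ have total norm $o(1)$. The lemma follows. ∎

**Completing the proof.** Lemma 7 with $S=\emptyset$ gives
$$\langle B,\Gamma B\rangle=wb-\langle Y,HY\rangle+o(1),\qquad\langle X^0,\Gamma B\rangle=o(1). \tag{10}$$

We want to use $X^0+\Gamma B$ in Lemma 5, so we must control its large rows. Let $S$ be the set of rows of $\Gamma B$ with norm above $\ell/2$. Then $|S|=O(n/\ell^2)$. By Lemma 7,
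$$\big\langle(\Gamma-\Gamma_S)B,\ (z-H)(\Gamma-\Gamma_S)B\big\rangle=\langle B,\Gamma B\rangle-\langle B,\Gamma_SB\rangle=o(1).$$
Thus $\|\Gamma B-\Gamma_SB\|=o(1)$. Since $\Gamma_SB$ vanishes on $S$, setting the rows of $\Gamma B$ in $S$ to zero changes it by $o(1)$ in norm. Lemma 5 therefore applies, with an additional error $o(1)$, to $V=X^0+\Gamma B$.

By (10), $\langle V,X^0\rangle=a+o(1)$. Also $\langle X^0,B\rangle=-\langle X^0,HY\rangle$, so
$$\begin{aligned}
\langle V,(z-H)V\rangle&=\langle X^0,(z-H)X^0\rangle+2\langle X^0,B\rangle+\langle B,\Gamma B\rangle\\
&=za+wb-\langle X,HX\rangle+o(1).
\end{aligned}$$
Lemma 5 says that this is at least $wa-o(1)$. Hence
$$q\le ma+wb+o(1)\le w+o(1).$$
Letting $z\downarrow2$ gives $q\le1$. ∎

## 5 Conclusion

Once the dimension exceeds the degree by a superpolylogarithmic factor, memorization follows from quality alone. An embedding can reach half of the optimal spectral objective while revealing a vanishing fraction of the graph. Beyond that it must reveal a constant fraction, and near the optimum it must reveal almost all of it.

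The results have three limits. First, they are information-theoretic, and give neither exact recovery nor an efficient inversion algorithm. Second, Theorem 1 covers sparse graphs, but we verify its hypotheses for NetMF only when $d\ge n^{0.7}$. Third, our constant $c(q)$ is not explicit. We conjecture that the minimum leakage in the regime of Theorem 2(1) is exactly $q-1$ for $1\le q\le2$.

## A Appendix

### A.1 Typical Graphs

We prove Lemma 4. Part (a) follows from Chernoff's inequality and the norm bound in Section 3.2.

**Labels.** Any $2n$ vectors of norm at most $2$ can be given labels of $t=O(\ell/\theta^2)$ bits, such that a fixed symmetric function of two labels estimates the inner product to within $\theta/4$. To see this, pad the vectors to a common norm using mutually orthogonal coordinates. Record their signs on $t$ random hyperplanes. By Hoeffding's inequality, some choice of hyperplanes estimates every angle to the required accuracy.

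Call two vectors *related* if their estimate has magnitude at least $3\theta/4$. Vectors with inner product of magnitude at least $\theta$ are related, and related vectors have inner product of magnitude at least $\theta/2$.

**Part (b).** At most $4n^2/(d\theta^2)$ pairs $(u_i,y_j)$ are related. For a fixed labeling with this property, Chernoff's inequality shows that $O(n/\theta^2+nt)$ related pairs are edges, except with probability $e^{-3nt}$. Take a union bound over the $2^{2nt}$ labelings.

Thus $O(n\ell/\theta^2)$ edges have $|u_i\cdot y_j|\ge\theta$. Summing over dyadic $\theta\in[d^{-1/2},1]$ gives $O(n\ell^2)$. Smaller inner products contribute $O(n)$.

**Part (c).** Apply (b) to $Y/2$, with $u_i$ a leading eigenvector of $\sum_{j\in N(i)}y_jy_j^\top$. By Markov's inequality, the first regularity condition fails at $O(n/\ell)$ nodes.

For the second condition, take $\theta=\tau$, so that $t=O(\ell^7)$. Each node is related to $O(n\ell^6/k)$ others. Fix a labeling with this property. Expose the pairs in a fixed order, stopping if a degree exceeds $2d$.

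Call $\{i,j\}$ *suspicious* if, when it is exposed, one endpoint is related to a known neighbor of the other. There are $O(n^2d\ell^6/k)$ suspicious pairs. The number of them that are edges is dominated by a binomial variable with mean $O(nd\ell^6/\Lambda)$. A union bound over labelings shows that there are $O(nd\ell^6/\Lambda+n\ell^7)$ suspicious edges.

If $j,l\in N(i)$ are distinct and $|y_j\cdot y_l|>\tau$, then the later of the edges $ij$ and $il$ is suspicious. If $i$ satisfies the first regularity condition, each $j$ has at most $4\ell^3/\tau^2=4\ell^9$ such partners $l$. So the total number of these pairs, over all such $i$, is
$$O(nd\ell^{15}/\Lambda+n\ell^{16})=o(nd/\ell).$$
Markov's inequality finishes (c).

Define $\mathcal T$ by the conclusions (a)–(c), with the rates just obtained. It is then permutation invariant. ∎

### A.2 The Compressible Part

We prove Lemma 5. Fix a possible value $\Omega$ of $wX^0$. Define
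$$F_\Omega(A)=\frac1n\sup_V\Big[2\operatorname{tr}(V^\top\Omega)-z\|V\|_F^2+\sum_{i,j}H_{ij}\,v_i\cdot v_j\Big],$$
where $V$ ranges over matrices satisfying the two bounds in the lemma. On $\mathcal T$ we have $F_\Omega\le\operatorname{tr}(\Omega^\top\Gamma\Omega)/n$. So by (3),
$$\mathbb E[\mathbf 1_{\mathcal T}F_\Omega]\le m\|\Omega\|_F^2/n+o(1).$$

Define $\tilde F_\Omega$ in the same way, but omit from the last sum the terms with $|v_i\cdot v_j|>\theta:=\ell^7/\sqrt d$. Lemma 4(b) and the operator norm bound on $V$ give, on $\mathcal T$,
$$|F_\Omega-\tilde F_\Omega|\le\sup_V\frac1{n\sqrt d\,\theta}\sum_{i,j}(A_{ij}+P_{ij})(v_i\cdot v_j)^2=O(1/\ell).$$

Changing one edge changes $\tilde F_\Omega$ by at most $h=2\ell^7/(nd)$. The Bernstein form of the bounded differences inequality (McDiarmid, 1998) gives
$$\Pr(\tilde F_\Omega-\mathbb E\tilde F_\Omega\ge t)\le\exp\Big(-\frac{t^2}{2h^2\sum_eP_e+2ht/3}\Big).$$
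For $t=1/\ell$ this is $\exp(-c\,nd/\ell^{16})$.

Since $\operatorname{Ent}(W_0)\le2nd/\sqrt\Lambda$, the variable $W_0$ lies, with probability $1-o(1)$, in a fixed set of $\exp(nd\Lambda^{-1/4})$ values. A union bound over this set shows that, with probability $1-o(1)$,
$$F_{wX^0}(A)\le w\|X^0\|_F^2/n+o(1).$$
On $\mathcal T$ the left side is always $O(1)$, and outside $\mathcal T$ both $V$ and $X^0$ vanish. Taking expectations proves the lemma. ∎

### A.3 The Incompressible Part

We prove Lemma 6.

**Step 1: Revealing a few neighbors.** Append to $W$ all degrees and the set of regular nodes. For each $i$, draw $J_i^1,J_i^2,\dots$ independently and uniformly from $N(i)$. Outside $\mathcal T$, use a fixed value. Let $W^{(t)}$ be the message that also includes the first $t$ draws at every node.

Put $h_i(t)=\operatorname{Ent}(J_i^{t+1}\mid W^{(t)})\le\ell$. By exchangeability,
$$I(J_i^{t+1};J_i^{t+2}\mid W^{(t)})\le h_i(t)-h_i(t+1).$$
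The right side telescopes. So for some $t<\lceil d/\ell\rceil$, the message $W^*=W^{(t)}$ satisfies
$$\frac1n\sum_iI(J_i^{t+1};J_i^{t+2}\mid W^*)\le\frac{\ell^2}d. \tag{11}$$
Moreover, $I(A;W^*)\le I(A;W)+O(nd)$.

Write $\pi_{ij}=\mathbb E[A_{ij}\mid W^*]$. Then
$$\operatorname{Ent}(A\mid W^*)\le\mathbb E\sum_{i<j}\pi_{ij}\log(e/\pi_{ij}).$$
Pairs that are not hidden contribute $O(nd\log\Lambda)=o(\operatorname{Ent}A)$. By concavity, hidden pairs contribute at most $\frac{\sigma nd}2\log\frac{en}{\sigma d}$. This proves (5).

**Step 2: Hidden neighbors span many directions.** We work on $\mathcal T$, and set all quantities to zero outside it. Define
$$\nu_{ij}=\pi_{ij}/d_i,\qquad\kappa_{ij}=\nu_{ij}\,\mathbf 1[i\text{ regular},\ (i,j)\text{ hidden}],$$
$$\Phi_i=\sum_j\nu_{ij}\,y_jy_j^\top,\qquad Q_i=d\sum_j\kappa_{ij}\,y_jy_j^\top .$$
Regularity is determined by $W^*$. So for regular $i$ we have $\|\Phi_i\|_{\rm op}\le2\ell^3/d$ and $\operatorname{tr}\Phi_i\le4$. Consequently,
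$$\|Q_i\|_{\rm op}\le2\ell^3,\qquad\|Q_i\|_F^2\le8\ell^3d,\qquad\kappa_{ij}\le\frac2{d\Lambda^4},\qquad\sum_i\kappa_{ij}\le2 .$$

We claim that
$$\mu:=\frac1{nd}\,\mathbb E\sum_i\|Q_i\|_F^2\le\Lambda^{-1/16}. \tag{12}$$
Suppose not. We will compress part of $Y$, contradicting (4).

Put $\bar R_j=\sum_i\kappa_{ij}Q_i$. Then
$$\mu=\frac1n\,\mathbb E\sum_jy_j^\top\bar R_jy_j,\qquad0\preceq\bar R_j\preceq\frac2d\,\mathbb E\Big[\sum_iA_{ij}Q_i\ \Big|\ W^*\Big].$$
Split $A=\sqrt d\,H+P$. For the first part,
$$\sum_j\Big\|\sum_iH_{ij}Q_i\Big\|_F^2\le9\sum_i\|Q_i\|_F^2 .$$
For the second part,
$$0\preceq\frac1d\sum_iP_{ij}Q_i\preceq O(d/n)\,Y^\top Y\preceq O(d/k)\,I_k .$$
The Frobenius norm is monotone on positive semidefinite matrices. Hence
$$\frac1n\,\mathbb E\sum_j\|\bar R_j\|_F^2=O(\ell^3+d^2/k)=O(d/\Lambda).$$

We now approximate all the $\bar R_j$ from a small dictionary. Put each node $i$ in a pool with probability $2/(d\Lambda^3)$. Link each pool node $i$ to each node $j$ with probability $\kappa_{ij}d\Lambda^4/2\le1$. Make all these choices independently given $W^*$, and set
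$$R_j=\frac1\Lambda\sum_{i\text{ linked to }j}Q_i .$$
For fixed $j$, the links are independent with probabilities $\Lambda\kappa_{ij}$. So $R_j$ has conditional mean $\bar R_j$, and
$$\frac1n\,\mathbb E\sum_j\|R_j\|_F^2=O(\ell^3d/\Lambda),\qquad\mathbb E\|R_j\|_{\rm op}^2=O(\ell^6).$$

Let $R_j^+$ retain the eigenvalues of $R_j$ above $\mu/8$, and put $v_j=R_j^+y_j$. Since $|y_j|^2\le4$,
$$\langle Y,V\rangle\ge\mu/2,\qquad\|V\|=O(\ell^3),\qquad\operatorname{rank}R_j^+\le64\|R_j\|_F^2/\mu^2 .$$

The matrix $V$ is described by three items:

| Item | Expected description length |
|---|---|
| The matrices $Q_i$ for pool nodes | $O(nd\ell/\Lambda)$ |
| The links | $O(n\Lambda\ell)$ |
| The coordinates of each $v_j$ in the range of $R_j^+$ | $O(nd\ell^4/(\Lambda\mu^2))$ |

Here numbers are rounded to accuracy $n^{-10}$. The $Q_i$ are rounded first, and $R_j^+$ is defined from the rounded matrices. This changes the estimates above by $O(n^{-5})$.

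The total length is $O(nd\ell^4\Lambda^{-7/8})$, which is less than $nd\Lambda^{-3/4}$. So (4) gives $\mu=O(\ell^3\Lambda^{-1/8})$, a contradiction. This proves (12).

**Step 3: The conditional variance.** Condition on $W^*$ and fix a regular node $i$. Let $\mathsf P$ be the law of the next two draws $(J,J')$ at $i$. Let $\mathsf Q=\nu_i\otimes\nu_i$ be the product of its marginals, and let $D_i=\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)$.

Put $g(j,l)=s_{ij}s_{il}\,y_j\cdot y_l$. The conditional variance of the vector $\sum_jA_{ij}s_{ij}y_j$, summed over coordinates, is
$$d_i^2\,(\mathsf Pg-\mathsf Qg).$$

Pairs $(j,l)$ for which neither $(i,j)$ nor $(i,l)$ is hidden contribute a variance, so their contribution is nonnegative. Let $\mathcal H$ be the set of remaining pairs, and put
$$\zeta_i:=\mathsf Q\big[(y_J\cdot y_{J'})^2\mathbf 1_{\mathcal H}\big]\le\frac2d\operatorname{tr}(Q_i\Phi_i)\le\frac2d\|Q_i\|_F\sqrt{8\ell^3/d}.$$
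By (12), the average of $\zeta_i$ over nodes and over $W^*$ is $O(\ell^{3/2}\Lambda^{-1/32}/d)$. By (11), the average of $D_i$ is at most $\ell^2/d$.

Let $g_1$ be $g$ restricted to the pairs in $\mathcal H$ with $|y_j\cdot y_l|\le\tau$. Let $g_2$ be $g$ restricted to the other pairs in $\mathcal H$. We use the inequalities
$$|\mathsf P-\mathsf Q|\le(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2+2\sqrt{\mathsf Q}\,|\sqrt{\mathsf P}-\sqrt{\mathsf Q}|,\qquad\sum(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2\le D_i .$$
They give
$$|\mathsf Pg_1-\mathsf Qg_1|\le\tau D_i+2\sqrt{D_i\zeta_i}.$$
Also $|\mathsf Qg_2|\le\zeta_i/\tau$. Both errors are $o(1/d)$ on average.

Finally, $\mathsf P(J=J'=j)=\nu_{ij}/d_i$. By regularity, distinct pairs contribute at least $-4d/(\ell d_i^2)$ to $\mathsf Pg_2$. Thus
$$\mathsf Pg_2\ge\frac1{d_i}\Big(\sum_{j:\,(i,j)\text{ hidden}}\nu_{ij}s_{ij}^2|y_j|^2-\tau\Big)-\frac{4d}{\ell d_i^2}.$$
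Multiply by $d_i^2/d$, average over $i$, and take expectations. The $o(n)$ irregular nodes contribute $o(1)$ to the right side of (6). Since $(s\circ P)Y$ is a function of $W^*$, this proves (6). ∎

### A.4 Embeddings with Little Leakage

We prove Theorem 2. Here $\mathcal T$ denotes only the event in Lemma 4(a), and all embeddings are set to zero outside it.

In each construction, we rescale rows of norm above $1$ to have norm $1$. This does not increase the operator norm. If the row norms converge in mean square to a constant at most $1$, it changes the alignment by $o(1)$.

**A Bloom filter with alignment $1$.** Let $k'=16k$. Let row $i$ of $\Omega\in\mathbb R^{n\times k'}$ be the coordinate vector with index $i\bmod k'$. Set
$$X=(I+H)\,\Omega/\sqrt2 .$$
Then $\|X\|_{\rm op}^2\le8\cdot2n/k'=n/k$.

In the expansion of $|x_i|^2$, the diagonal terms give $(1+\sum_jH_{ij}^2)/2=1+o(1)$. The cross terms have mean zero and variance $O(1/k')$. By (3), the alignment tends to
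$$\tfrac12\int x(1+x)^2\,d\rho(x)=1 .$$

The embedding is determined by $\mathbf 1_{\mathcal T}$ and the $nk'$ counts $A\Omega$. Each count is a nonnegative integer with mean $O(d/k)$, so its entropy is $O((d/k)\log(k/d))$. Hence $I(A;X)=O(nd\log(k/d))=o(\operatorname{Ent}A)$.

**Alignments between $1$ and $2$.** Take a continuous $f$ supported in $[2-\varepsilon,3]$ with $\int f^2d\rho=1$. Since $k=o(n)$, (2) shows that $f(H)$ gives a $k$-isotropic embedding with alignment at least $2-\varepsilon-o(1)$. Let $\varepsilon\to0$ slowly.

Use this embedding with probability $q-1$, and the Bloom filter otherwise. The alignment tends to $q$. Conditioning on the independent choice shows that the leakage is at most $q-1+o(1)$.

**Small dimension.** With the same $f$, let $\Omega$ and $\Omega'$ have $k'=C_\varepsilon k$ columns and independent $N(0,1/k')$ entries. Set
$$X=\frac{f(H)\Omega+\varepsilon\Omega'}{1+\varepsilon}.$$
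For large $C_\varepsilon$, the operator norm bound holds with overwhelming probability. Set $X=0$ if it fails.

The squared row norms tend to $(1+\varepsilon^2)/(1+\varepsilon)^2$, and the alignment is $2-O(\varepsilon)-o(1)$. The capacity bound for the Gaussian channel gives
$$I(A;X)\le\tfrac{nk'}2\log(1+2/\varepsilon^2)+O(1)=o(\operatorname{Ent}A).$$
Letting $\varepsilon\to0$ slowly proves part 2. ∎

### A.5 NetMF

We prove Theorem 3. The estimates below hold with probability $1-o(1)$. The remaining event contributes $o(1)$ to the alignment of any isotropic embedding.

**Comparison with the adjacency matrix.** Degrees are $d(1+O(\sqrt{\ell/d}))$, and codegrees are $(d^2/n)(1+O(\sqrt{n\ell}/d))$. So $v_G(D^{-1}A)^2D^{-1}$ has off-diagonal entries $1+O(\sqrt{n\ell}/d)$ and diagonal entries $O(n/d)$.

Each further multiplication by $D^{-1}A$ averages entries with weights $O(1/d)$. Thus, for $3\le r\le T$, all entries of $v_G(D^{-1}A)^rD^{-1}$ are $1+O(\sqrt{n\ell}/d)$.

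Put $\lambda=\log((n/d+T-1)/T)$. Then $M_T$ equals $\lambda+O(\sqrt{\ell/d})$ on edges, vanishes on non-edges, and is $O(\lambda)$ on the diagonal.

Add independent loops to $A$ with probability $d/n$, and divide by $\sqrt{d(1-d/n)}$, to obtain $\hat A$. Put $\hat M=M_T/(\lambda\sqrt{d(1-d/n)})$ and $\omega=(k/n)^{2/3}$. Since $d\ge n^{0.7}$ and $k\ge d\ell$,
$$\|\hat M-\hat A\|_F^2=O(n\ell/d)=o(k\omega^2). \tag{13}$$

**Spectral input.** We use two results of Erdős, Knowles, Yau and Yin (2013, Theorems 2.9 and 2.13). Let $m_{\rm sc}(\zeta)=\int(x-\zeta)^{-1}d\rho(x)$. For $|\operatorname{Re}\zeta|\le3$ and $0<\operatorname{Im}\zeta\le3$,
$$\max_i\big|(\hat A-\zeta)^{-1}_{ii}-m_{\rm sc}(\zeta)\big|\le n^{o(1)}\Big(\frac1{\sqrt d}+\sqrt{\frac{\operatorname{Im}m_{\rm sc}(\zeta)}{n\operatorname{Im}\zeta}}+\frac1{n\operatorname{Im}\zeta}\Big).$$
Also, for $d\ge n^{2/3}$, each eigenvalue of $\hat A$ except the largest lies within $n^{-2/3+o(1)}$ of its semicircle quantile.

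By the second result, for a small absolute constant $\alpha>0$, at most $k/2$ eigenvalues of $\hat A$ have magnitude at least $2-2\alpha\omega$. By (13) and the Hoffman–Wielandt inequality, fewer than $k$ eigenvalues of $\hat M$ have magnitude at least $2-\alpha\omega$. NetMF retains all of them.

At $\zeta=2+\omega\xi$, with $\xi$ fixed in the upper half-plane, the error in the first result is $o(\sqrt\omega)$. Consider the spectral measure of $\hat A$ at node $i$. Rescale position by $x\mapsto(x-2)/\omega$ and mass by $\omega^{-3/2}$. Its Poisson integrals converge to those of $\pi^{-1}\sqrt{(-x)_+}\,dx$, uniformly in $i$. The measures therefore converge vaguely, uniformly in $i$.

Fix a Lipschitz function $\varphi$ supported in $[-\alpha,\alpha]$, with $\pi^{-1}\int\varphi^2\sqrt{(-x)_+}\,dx=1$. Put $f(x)=\varphi((x-2)/\omega)$. Then $\sqrt{n/k}\,f(\hat A)$ has row norms $1+o(1)$, squared operator norm $O(n/k)$, and alignment $2+o(1)$.

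For symmetric matrices, $\|f(\hat M)-f(\hat A)\|_F\le\operatorname{Lip}(f)\|\hat M-\hat A\|_F$. By (13), this is $o(\sqrt k)$.

**Extracting an aligned embedding.** Let $V$ be the NetMF eigenvector matrix, and put $X'=\sqrt{n/k}\,f(\hat M)V$. This has the same Gram matrix as $\sqrt{n/k}\,f(\hat M)$. Hence $\operatorname{tr}(X'^\top HX')/n=2+o(1)$.

Comparison with $\sqrt{n/k}\,f(\hat A)V$ shows that $X'$ is within $o(\sqrt n)$, in Frobenius norm, of the convex set
$$\mathcal C=\{X:\ |x_i|\le1,\ \|X\|_{\rm op}^2\le Cn/k\}.$$

We can write $X'=\mathcal E(G)\Psi$, where $\Psi$ is diagonal and depends only on the retained eigenvalues. The support of $f$, together with (13), gives
$$\|\Psi\|_{\rm op}^2=O\big(n/(k\lambda\sqrt d)\big),\qquad\|\mathcal E(G)\|_F^2=O(k\lambda\sqrt d).$$
So $\|\hat{\mathcal E}\Psi-X'\|_F=O(\eta\sqrt n)$.

Round $\Psi$ to accuracy $n^{-10}$. Its entropy is then $O(k\ell)=o(\operatorname{Ent}A)$. Let $X$ be the Frobenius projection of $\hat{\mathcal E}\Psi$ onto $\mathcal C$. Then $X$ is $(k/C)$-isotropic, has alignment at least $2-O(\eta)-o(1)$, and satisfies
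$$I(A;X)\le I(A;\hat{\mathcal E})+o(\operatorname{Ent}A).$$
Theorem 1(3), applied along subsequences on which the alignment converges, finishes the proof. ∎
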